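# Coordinate Dependence of Sequential Gradient Descent for Rank-Deficient Quadratic Costs: A Complete Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*— Whether a data record determines the parameters of a linear regression model does not depend on the units of the parameters. Gradient descent, however, uses an inner product, and a linear change of coordinates multiplies the gradient by a constant positive-definite gain. This paper determines which sets of gains can make the true parameters globally asymptotically stable for a fixed sequence of quadratic costs. With two parameters, either every gain works or none does. With three or more, the possible sets are exactly the $G_\delta$ cones, even for scalar measurements from which recursive least squares converges. For example, convergence can occur precisely when the conversion factor for one unit is irrational. More generally, the number of unidentified directions is classified as a function of the gain. A sharp condition on the contraction times is also given under which stability for one gain implies stability for all gains.**

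## I. Introduction and Problem Statement

### A. Background on Excitation Conditions

For noise-free data with regressors $\phi_k$, recursive least squares (RLS) converges from every initial estimate if and only if the smallest eigenvalue of the information matrix $\sum_{i\le k}\phi_i\phi_i^{\rm T}$ diverges (see [2]). The initial covariance and the parameter coordinates are irrelevant.

Less is known for gradient methods. Persistency of excitation characterizes uniform exponential stability [3]. Bruce and Bernstein [1] consider rank-deficient quadratic costs with a unique common minimizer, and give conditions for global asymptotic stability (GAS) based on excitation over intervals of uniformly bounded length. For the continuous-time estimator without persistency, Barabanov and Ortega [4] give necessary conditions, as well as a sufficient condition that is not necessary. For the decreasing-step algorithm studied by Chen and Guo [5], Yao and Zhang [6] allow the condition number of the information matrix to grow like a power $\alpha<1$ of the logarithm of its trace.

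Persistency, the regressor condition of [1], and the condition-number hypothesis of [6] are all preserved when $(\phi_k)$ is replaced by $(L\phi_k)$, where $L$ is nonsingular. We ask whether GAS itself is preserved and, if not, how it can depend on $L$. To our knowledge, this question has not been considered. The answer shows, in particular, that no coordinate-invariant condition can characterize GAS for three or more parameters.

Section I-C states the problem as **P1**. Section II derives the constraints on coordinate dependence, and Section III proves that there are no others. Section IV determines when stability transfers between coordinates, and Section V gives examples.

### B. Notation and Terminology

We write $\mathbf N^n$ and $\mathbf P^n$ for the positive-semidefinite and positive-definite $n\times n$ matrices. Norms are Euclidean or spectral, $\lambda_i$ and $\sigma_i$ are the $i$th largest eigenvalue and singular value, and $\mathcal R$ denotes the range. The standard basis vectors are $e_i$, and regressors are columns.

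A *cone* in $\mathbf P^n$ is a subset, possibly empty or nonconvex, that is invariant under multiplication by positive scalars. A set is $F_\sigma$ if it is a countable union of closed sets, and $G_\delta$ if its complement is $F_\sigma$. As in [1], a *bounded interval partition* $(U_j)$ divides $\mathbb N_0=\{0,1,\dots\}$ into consecutive finite intervals. Their lengths $|U_j|$ need not be uniformly bounded.

### C. Gradient Descent in Different Coordinates

Let $n\ge2$. The costs are those of [1].

**A1.** *Each $J_k\colon\mathbb R^n\to\mathbb R$ is quadratic with Hessian $A_k\in\mathbf N^n\setminus\{0\}$, and the $J_k$ have exactly one common global minimizer $x^*$.*

The main example is the *scalar least squares cost* $J_k(x)=\frac12(y_k-\phi_k^{\rm T}x)^2$, where $y_k=\phi_k^{\rm T}x^*$ and $A_k=\phi_k\phi_k^{\rm T}$.

Let $L$ be nonsingular. Gradient descent with step sizes $\mu_k>0$ in the coordinates $L^{-\rm T}x$ is
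$$x_{k+1}=x_k-\mu_k\Gamma\nabla J_k(x_k),\qquad \Gamma\triangleq L^{\rm T}L.\tag{1}$$
We call $\Gamma$ the *gain*. A change of units gives a diagonal gain. The error $z_k\triangleq L^{-\rm T}(x_k-x^*)$ satisfies
$$z_{k+1}=(I-B_k)z_k,\qquad B_k\triangleq\mu_kLA_kL^{\rm T}.\tag{2}$$
The step sizes may depend on $\Gamma$, subject to the following assumption.

**A2.** *There exists $\delta>0$ such that, for all $k$, $\delta\le\|B_k\|\le2-\delta$.*

The step sizes are *normalized* if $\|B_k\|=1$ for all $k$.

Define $\Phi(k,j)\triangleq(I-B_{k-1})\cdots(I-B_j)$. Since the factors are nonexpansive, $x^*$ is Lyapunov stable and the limit
$$G_j\triangleq\lim_{k\to\infty}\Phi(k,j)^{\rm T}\Phi(k,j)$$
exists. Its null space consists of the errors at step $j$ that converge to zero. Since $G_j=(I-B_j)G_{j+1}(I-B_j)$, its rank is nondecreasing in $j$.

*Definition 1:* The *defect* is $d(\Gamma)\triangleq\max_j\operatorname{rank}G_j$. The gain $\Gamma$ is *stabilizing* if $d(\Gamma)=0$.

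The defect counts the unidentified directions, and $\Gamma$ is stabilizing exactly when $x^*$ is GAS for every initial time. If $\|B_k\|<1$ for all $k$, then the initial time is immaterial. Proposition 2 shows that the defect does not depend on the step sizes.

**P1.** *Under **A1** and **A2**, determine all functions $d\colon\mathbf P^n\to\mathbb N_0$, and hence all sets of stabilizing gains, that arise from a sequence of costs.*

### D. Relationship with Ensemble Control

We treat the regressor as one control that acts simultaneously on a continuum of systems indexed by $\Gamma$. This is the viewpoint of ensemble control, as developed by Li and Khaneja [7] and by Agrachev, Baryshnikov, and Sarychev [8]. We use the standard technique of passing from a semigroup to its cone of generators [9].

We also use the known fact that slowly varying projections transport a vector with little loss. It appears in quantum measurement [10] and in constructions of divergent products of projections [11]. Transport around a loop produces a rotation, or geometric phase [12], which in our setting depends on $\Gamma$.

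The difficulty is to prescribe this dependence. For $n=3$ the rotations commute, so their commutators produce nothing new. We instead approximate their generators in measure, and then recover uniform approximation by convexity.

## II. Constraints on the Defect

This section gives three elementary results. The first is a form of the familiar energy bound for gradient estimators (cf. [13]).

*Proposition 1:* For all $k\ge j$, every solution of (2) satisfies
$$\delta\sum_{i=j}^{k-1}z_i^{\rm T}B_iz_i\le\|z_j\|^2-\|z_k\|^2.\tag{3}$$
Furthermore, if $\xi_{i+1}=(I-B_i)\xi_i+B_i^{1/2}v_i$ for all $i\ge j$, then
$$\|\xi_k-\Phi(k,j)\xi_j\|^2\le\delta^{-1}\sum_{i=j}^{k-1}\|v_i\|^2.\tag{4}$$

*Proof.* By **A2**, $(I-B_i)^2+\delta B_i\le I$, which gives (3). The same inequality shows that $[\,I-B_i\ \ \sqrt\delta B_i^{1/2}\,]$ has norm at most one. Hence $\|(I-B_i)w+B_i^{1/2}v\|^2\le\|w\|^2+\|v\|^2/\delta$, and (4) follows by induction. □

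*Proposition 2:* The defect is the same for all step sizes satisfying **A2**. For all $i$, the set $\{\Gamma:d(\Gamma)\ge i\}$ is an $F_\sigma$ cone.

*Proof.* Let primes refer to a second choice of step sizes. Then $B_k'=\rho_kB_k$, where $\rho_k$ and $1/\rho_k$ are bounded. For a primed solution, apply (4) with $v_k=(1-\rho_k)B_k^{1/2}z_k'$, and then (3). This gives a constant $C$ such that
$$\|z_k'-\Phi(k,j)z_j'\|^2\le C(\|z_j'\|^2-\|z_k'\|^2).$$

Suppose that $d'>0$, choose $j_0$ with $\operatorname{rank}G'_{j_0}=d'$, and let $z'_{j_0}$ range over the unit sphere of $\mathcal R(G'_{j_0})$. On this sphere, $\|z_k'\|$ converges uniformly and is bounded below by some $c>0$. Thus, for large $j$ and all $k\ge j$, $\|\Phi(k,j)z_j'\|\ge c/2$. Hence $G_j$ is positive definite on the $d'$-dimensional subspace $\Phi'(j,j_0)\mathcal R(G'_{j_0})$. Therefore $d\ge d'$, and symmetry gives equality.

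A scalar factor in $\Gamma$ can be absorbed in $\mu_k$, so $\{d\ge i\}$ is a cone. With $L=\Gamma^{1/2}$ and normalized step sizes, $\Phi(k,j)$ is continuous in $\Gamma$. For $1\le i\le n$,
$$\{d\ge i\}=\bigcup_{j\ge0}\bigcup_{l\ge1}\bigcap_{k\ge j}\{\Gamma:\sigma_i(\Phi(k,j))\ge1/l\},$$
which is $F_\sigma$. □

*Proposition 3:* For all $\Gamma$, $d(\Gamma)\le n-1$. Equality holds if and only if $\sum_k\omega_k<\infty$, where
$$\omega_k\triangleq1-\frac{\operatorname{tr}(A_kA_{k+1})}{\operatorname{tr}A_k\operatorname{tr}A_{k+1}}.$$
In particular, equality holds either for all gains or for none.

*Proof.* Writing $A_k=\sum_ia_ia_i^{\rm T}$ and $A_{k+1}=\sum_lb_lb_l^{\rm T}$ gives
$$\omega_k=\frac{\sum_{i,l}\|a_i\wedge b_l\|^2}{\sum_{i,l}\|a_i\|^2\|b_l\|^2}.$$
Replacing each $A_k$ by $LA_kL^{\rm T}$ therefore changes $\omega_k$ by a factor of at most $(\|L\|\|L^{-1}\|)^4$ in either direction. We may thus take $L=I$ and normalized step sizes. Then $I-B_k$ is singular, so $d\le n-1$.

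Let $u_k$ be a unit vector with $B_ku_k=u_k$, and define $\varepsilon_k\triangleq\lambda_2(B_k)$ and $\eta_k\triangleq1-(u_k^{\rm T}u_{k+1})^2$. The adjugate of $I-B_k$ is $\pi_ku_ku_k^{\rm T}$, where
$$\pi_k=\prod_{i\ge2}(1-\lambda_i(B_k))\in[1-n\varepsilon_k,\,1-\varepsilon_k].$$
The product of the $n-1$ largest singular values of $\Phi(k+1,j)$ is the norm of its adjugate, namely
$$\prod_{i=j}^k\pi_i\prod_{i=j}^{k-1}|u_i^{\rm T}u_{i+1}|.$$
Hence $d=n-1$ if and only if $\sum_k(\varepsilon_k+\eta_k)<\infty$.

Finally, $\omega_k\ge1-1/\operatorname{tr}B_k\ge\varepsilon_k/n$. Since $B_k/\operatorname{tr}B_k=u_ku_k^{\rm T}+O(\varepsilon_k)$, we also have $\omega_k=\eta_k+O(\varepsilon_k+\varepsilon_{k+1})$. The two summability conditions are therefore equivalent. □

## III. Classification of the Defect

Theorem 1 below answers **P1** by showing that Propositions 2 and 3 are the only constraints. We first establish four lemmas, in which $n\ge3$ and $m\triangleq n-1$.

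Let $\mathbf L$ be the convex set of lower triangular $n\times n$ matrices with positive diagonal and $L_{nn}=1$. By Cholesky factorization in reverse order, every gain is a positive multiple of $L^{\rm T}L$ for exactly one $L\in\mathbf L$. Fix a compact set $K\subset\mathbf L$. For $\phi\ne0$, define the following functions of $L\in K$:
$$\hat\phi\triangleq L\phi/\|L\phi\|,\qquad P_\phi\triangleq I-\hat\phi\hat\phi^{\rm T}.$$
Thus $P_\phi$ is the normalized step (2) with regressor $\phi$.

Let $\mathcal S$ be the uniform closure, in $C(K,\mathbb R^{n\times n})$, of the finite products of the $P_\phi$. Define
$$\mathcal S_0\triangleq\{H\in C(K,\mathbb R^{m\times m}):\operatorname{diag}(H,0)\in\mathcal S\},$$
$$\mathcal W\triangleq\{X\in C(K,\mathbb R^{m\times m}):e^{tX}\in\mathcal S_0\text{ for all }t\ge0\}.$$
Both $\mathcal S$ and $\mathcal S_0$ are closed under products, transposition, and uniform limits. Since $Le_n=e_n$, we have $P_{e_n}=\operatorname{diag}(I_m,0)$, and so $I_m\in\mathcal S_0$. Taking the limit of $H_N^{\lfloor tN\rfloor}$ shows that
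$$H_N\in\mathcal S_0,\quad H_N=I+X/N+o(1/N)\ \text{uniformly}\quad\Longrightarrow\quad X\in\mathcal W.\tag{5}$$
Applying (5) to $e^{X/N}e^{X'/N}$ shows that $\mathcal W$ is closed under addition. It is thus a closed convex cone that is invariant under transposition. Its skew-symmetric elements therefore form a closed linear subspace, denoted by $\mathcal F$.

Suppose that the segment from $\phi$ to $\psi$ does not contain zero, and define
$$T_{\psi,\phi}\triangleq\left(I-\frac{(\hat\phi+\hat\psi)(\hat\phi+\hat\psi)^{\rm T}}{1+\hat\phi^{\rm T}\hat\psi}\right)P_\phi.\tag{6}$$
This is $P_\phi$ followed by the rotation, in the plane of $\hat\phi$ and $\hat\psi$, that takes $\hat\phi$ to $\hat\psi$.

*Lemma 1:* Let $\phi^{(i)}\triangleq\phi+\frac iN(\psi-\phi)$. Then, uniformly on $K$,
$$P_{\phi^{(N)}}\cdots P_{\phi^{(0)}}=T_{\psi,\phi}+O(1/N),$$
and thus $T_{\psi,\phi}\in\mathcal S$. If $\phi$ and $\psi$ are linearly independent, then
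$$T_{-\phi,\psi}T_{\psi,\phi}=P_\phi-2\alpha\alpha^{\rm T},\qquad\alpha\triangleq P_\phi L\psi/\|P_\phi L\psi\|.\tag{7}$$

*Proof.* The dependent case is immediate. Otherwise, all of the $\hat\phi^{(i)}$ lie in one plane, and all of the matrices act as the identity on its orthogonal complement. Within the plane, $P_{\phi^{(i)}}=\alpha_i\alpha_i^{\rm T}$, where $\alpha_i$ is $\hat\phi^{(i)}$ turned through $\pi/2$. The product is $(\prod_i\cos\theta_i)\alpha_N\alpha_0^{\rm T}$, where the $N$ angles $\theta_i$ between successive vectors are uniformly $O(1/N)$. Since $T_{\psi,\phi}=\alpha_N\alpha_0^{\rm T}$ in the plane, the estimate follows. The two rotations in (7) compose to a half turn of the plane, which proves (7). □

For $c\in\mathbb R^m$, let $\bar c\triangleq(c,1)\in\mathbb R^n$, and define $M_c\in C(K,\mathbb R^{m\times m})$ by
$$(M_ca,0)=T_{e_n,\bar c}\,L\,(a,0),\qquad a\in\mathbb R^m.$$
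Since the null space of $T_{e_n,\bar c}$ is spanned by $L\bar c$, $M_c$ is nonsingular at every $L$. For $p=(a,b,c)\in(\mathbb R^m)^3$ with $a\ne0$, put $u=M_ca$ and $v=M_cb$, and define
$$r_p\triangleq\frac{u^{\rm T}v}{u^{\rm T}u},\qquad E_p\triangleq\frac{vu^{\rm T}-uv^{\rm T}}{u^{\rm T}u}.$$
By (6), these functions are jointly real analytic in $p$ and $L$.

*Lemma 2:* For all $p$ and all $s\in\mathbb R$, the function $1_{\{r_p>s\}}E_p$ is the pointwise limit on $K$ of a sequence in $\mathcal F$.

*Proof.* If $a$ and $b$ are dependent, then $E_p=0$. Assume that they are independent.

For nonzero $a'\in\mathbb R^m$, take $\phi=\bar c$ and $\psi=(a',0)$ in (7), and multiply on the left by $T_{e_n,\bar c}$ and on the right by its transpose. It follows that $\mathcal S_0$ contains the reflection $H_{a'}$ in the hyperplane orthogonal to $M_ca'$.

With $\jmath=\sqrt{-1}$, define
$$\varrho\triangleq\|v-r_pu\|/\|u\|>0,\qquad\tau\triangleq r_p+\jmath\varrho,\qquad\Omega\triangleq E_p/\varrho.$$
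Then $e^{\theta\Omega}$ rotates the plane of $u$ and $v$ through $\theta$, and the angle from $u$ to $v+tu$ is $\arg(\tau+t)$. Therefore, for all real $t$,
$$H_{b+(t+1/N)a}H_{b+ta}=\exp\big(2[\arg(\tau+t+1/N)-\arg(\tau+t)]\Omega\big).$$
By (5), $\operatorname{Im}[(\tau+t)^{-1}]\Omega\in\mathcal F$. For large $t$, the expansion $(\tau+t)^{-1}=\sum_{j\ge0}(-\tau)^jt^{-j-1}$ converges uniformly on $K$. Since $\mathcal F$ is a closed subspace, extracting successive coefficients as $t\to\infty$ gives $\operatorname{Im}(\tau^j)\Omega\in\mathcal F$ for all $j$. Hence $\operatorname{Im}[h(\tau)]\Omega\in\mathcal F$ for every real polynomial $h$.

The compact set
$$\{\zeta\in\mathbb C:|\zeta|\le N,\ \operatorname{Re}\zeta\notin(s,s+1/N)\}$$
has connected complement. The restriction of $\zeta1_{\{\operatorname{Re}\zeta>s\}}$ to this set extends holomorphically to a neighborhood. By Runge's theorem, it is within $1/N$ on this set of a polynomial $h_N$. Averaging $h_N(\zeta)$ with $\overline{h_N(\bar\zeta)}$ makes the coefficients real and preserves the bound. Then $\operatorname{Im}[h_N(\tau)]\Omega\to1_{\{r_p>s\}}E_p$ at every point of $K$. □

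The next lemma is the key step. It rests on the observation that differentiating a moving step function produces no boundary term almost everywhere.

*Lemma 3:* Let $\nu$ be a finite Borel measure on $K$. Every skew-symmetric $Y\in C(K,\mathbb R^{m\times m})$ is the limit in $\nu$-measure of a sequence in $\mathcal F$.

*Proof.* Let $\mathcal G$ be the closure, for convergence in $\nu$-measure, of the span of all of the functions $1_{\{r_p>s\}}E_p$. By Lemma 2, it suffices to show that $Y\in\mathcal G$.

Since $r_p$ is bounded, approximation by step functions shows that $\mathcal G$ contains $r_p^jE_p$ and $1_{\{r_p>s\}}r_p^jE_p$ for all $j\ge0$. Conversely, $1_{(s,\infty)}$ is a pointwise limit of polynomials. Hence $\mathcal G$ is also the closed span of the functions $r_p^jE_p$.

Fix $p=(a,b,c)$ and $s$ such that $\nu\{r_p=s\}=0$, and let $\chi\triangleq1_{\{r_p>s\}}$. We claim that
$$\chi\mathcal G\subset\mathcal G.\tag{8}$$
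It suffices to show that $\chi r_{p'}^jE_{p'}\in\mathcal G$ for every $p'=(a',b',c')$ and $j\ge0$. Changing the signs of both $a'$ and $b'$ affects neither $r_{p'}$ nor $E_{p'}$, so assume that $a^{\rm T}a'\ge0$. The segment from $a$ to $a'$ then avoids zero. Define
$$p(t)\triangleq p+t(p'-p),\qquad X(t)\triangleq r_{p(t)}^jE_{p(t)}.$$
By joint analyticity and compactness of $K$, $X$ is a real-analytic curve in $C(K,\mathbb R^{m\times m})$ on an open interval containing $[0,1]$.

The function $\tilde X(t)\triangleq1_{\{r_{p(t)}>s\}}X(t)$ belongs to $\mathcal G$. At each $L$ with $r_p(L)\ne s$, it equals $\chi X(t)$ for all sufficiently small $t$. Consequently, for all $l\ge0$,
$$t^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\tilde X(it)\to\chi X^{(l)}(0)\quad\nu\text{-a.e. as }t\downarrow0.$$
Thus every derivative $X^{(l)}(0)$ belongs to the uniformly closed subspace
$$\{Z\in C(K,\mathbb R^{m\times m}):\chi Z\in\mathcal G\}.$$
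If a continuous linear functional $\Lambda$ annihilates this subspace, then the analytic function $\Lambda(X(t))$ has zero Taylor series at $t=0$, and so $\Lambda(X(1))=0$. By the Hahn–Banach theorem, $X(1)$ belongs to the subspace. This proves (8).

For each $p$, (8) holds for all but countably many $s$. Approximating $r_p$ uniformly by step functions gives $r_p\mathcal G\subset\mathcal G$. Hence $\{f\in C(K,\mathbb R):f\mathcal G\subset\mathcal G\}$ is a closed algebra containing the constants and every $r_p$.

We next show that the $r_p$ separate points. Let $\Gamma=L^{\rm T}L$ and $V_c\triangleq[\,I_m\ \ {-c}\,]^{\rm T}$. The columns of $V_c$ span $\bar c^\perp$, and those of $L^{-\rm T}V_c$ span the range of $P_{\bar c}$. Thus
$$L^{\rm T}P_{\bar c}L=V_c(V_c^{\rm T}\Gamma^{-1}V_c)^{-1}V_c^{\rm T},\qquad M_c^{\rm T}M_c=(V_c^{\rm T}\Gamma^{-1}V_c)^{-1}.$$
Suppose that $r_p(L)=r_p(L')$ for all $p$, and let $\Gamma'=L'^{\rm T}L'$. For each $c$, the two inner products $M_c^{\rm T}M_c$ have the same orthogonal pairs and are therefore proportional. Hence the ratio $x^{\rm T}\Gamma^{-1}x/x^{\rm T}\Gamma'^{-1}x$ is constant on $\bar c^\perp\setminus\{0\}$. Any two vectors whose first $m$ components form an independent pair lie in a common hyperplane $\bar c^\perp$. Since $m\ge2$, such pairs are dense. The ratio is therefore constant on $\mathbb R^n\setminus\{0\}$, and so $L=L'$.

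By the Stone–Weierstrass theorem, $f\mathcal G\subset\mathcal G$ for all continuous $f$. Finally, since $M_0$ is nonsingular, the functions $E_{(e_i,e_l,0)}$, $i<l\le m$, form a basis of the skew-symmetric matrices at each $L$. Thus $Y$ is a combination of them with continuous coefficients, and $Y\in\mathcal G$. □

*Lemma 4:* If $g_1,\dots,g_{n-2}\colon K\to[0,1]$ are continuous, then $\operatorname{diag}(g_1,\dots,g_{n-2},0,0)\in\mathcal S$.

*Proof.* Let $Q\triangleq e_me_m^{\rm T}\in\mathbb R^{m\times m}$ and $\kappa\triangleq L_{mm}^2$. Since $L(e_n+se_m)=sL_{mm}e_m+(1+sL_{nm})e_n$,
$$P_{e_n}P_{e_n+se_m}P_{e_n}=\operatorname{diag}\big(I_m-(s^2\kappa+O(s^3))Q,\,0\big).$$
Taking $s=N^{-1/2}$ in (5) gives $-\kappa Q\in\mathcal W$. By conjugation,
$$-\kappa e^YQe^{-Y}\in\mathcal W\tag{9}$$
for all $Y\in\mathcal F$.

Suppose that (9) fails for some continuous skew-symmetric $Y$. Since $\mathcal W$ is a closed convex cone, there is a continuous linear functional $\Lambda$ that is nonpositive on $\mathcal W$ and positive at $-\kappa e^YQe^{-Y}$. Represent $\Lambda$ by a matrix of signed measures, and let $\nu$ be the sum of their total variations. By Lemma 3, after passing to a subsequence, there exist $Y_N\in\mathcal F$ with $Y_N\to Y$ $\nu$-a.e. The matrices $e^{Y_N}$ are orthogonal, so bounded convergence gives
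$$\Lambda(-\kappa e^YQe^{-Y})=\lim_{N\to\infty}\Lambda(-\kappa e^{Y_N}Qe^{-Y_N})\le0,$$
a contradiction. Hence (9) holds for every continuous skew-symmetric $Y$.

For $i\le n-2$, take $Y=\beta(e_ie_m^{\rm T}-e_me_i^{\rm T})$, where $\beta=\arccos\sqrt{g_i}$. Then $-\kappa ww^{\rm T}\in\mathcal W$, where $w=(\cos\beta)e_m+(\sin\beta)e_i$. Since $\kappa$ is bounded away from zero on $K$, letting $t\to\infty$ in $e^{-t\kappa ww^{\rm T}}$ gives $I-ww^{\rm T}\in\mathcal S_0$. Likewise, $I-Q\in\mathcal S_0$. Therefore
$$(I-Q)(I-ww^{\rm T})(I-Q)=I-Q-(1-g_i)e_ie_i^{\rm T}\in\mathcal S_0.$$
Multiplying over $i$ completes the proof. □

***Theorem 1:*** Let $n\ge2$ and $D\colon\mathbf P^n\to\mathbb N_0$. Then $D$ is the defect of a sequence of costs satisfying **A1** if and only if one of the following statements holds:

*i)* $D(\Gamma)=n-1$ for all $\Gamma$.

*ii)* $D(\Gamma)\le n-2$ for all $\Gamma$, and each set $\{D\ge i\}$ is an $F_\sigma$ cone.

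In both cases, $D$ is realized by scalar least squares costs with unit regressors such that, for some bounded interval partition $(U_j)$,
$$\sum_{k\in U_j}\phi_k\phi_k^{\rm T}\ge I\quad\text{for all }j.\tag{10}$$

*Proof.* Necessity follows from Propositions 2 and 3. For sufficiency, we use normalized step sizes, so that rescaling the regressors to unit length has no effect. Note that (10) implies **A1**.

For *i)*, let the regressors on $U_j$ traverse the polygonal path $e_n,e_1,e_2,\dots,e_n$, with $(j+1)^2$ equal steps on each segment. Then (10) holds and $\sum_{k\in U_j}\omega_k=O((j+1)^{-2})$. Proposition 3 gives $d\equiv n-1$.

For *ii)* with $n=2$, alternate $e_1$ and $e_2$. Now let $n\ge3$, and regard $D$ as a function on $\mathbf L$. For $1\le i\le n-2$, write $\{D\ge i\}$ as an increasing union of relatively closed sets $Z_l\subset\mathbf L$. Let $h_l\triangleq\min\{1,\operatorname{dist}(\cdot,Z_l)\}$, with $h_l=1$ if $Z_l$ is empty. The functions
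$$\min\{1,th_l\}-\min\{1,(t-1)h_l\},\qquad l,t=1,2,\dots,$$
are continuous and nonnegative. Their sum at $L$ is the number of indices $l$ such that $L\notin Z_l$. Enumerating them as $(f_{i,j})_{j\ge0}$ gives
$$\sum_jf_{i,j}(L)<\infty\iff i\le D(L).\tag{11}$$

Define $\Delta_j\triangleq\operatorname{diag}(e^{-f_{1,j}},\dots,e^{-f_{n-2,j}},0,0)$, and let $(K_j)$ be an increasing sequence of compact sets with union $\mathbf L$. By Lemma 4, there is a finite product $\Pi_j$ of projections $P_\phi$ such that $\|\Pi_j-\Delta_j\|\le2^{-j}$ on $K_j$. Since $\Delta_j=\Delta_jT_{e_n,e_l}T_{e_l,e_n}$ for every $l$, Lemma 1 lets us choose $\Pi_j$ to have every $P_{e_l}$ as a factor. List the regressors of $\Pi_0,\Pi_1,\dots$ in order of application, and let $U_j$ index those of $\Pi_j$. Then (10) holds.

Fix $L\in\mathbf L$. All of the factors are nonexpansive, and thus, whenever $L\in K_j$ and $l\ge j$,
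$$\|\Pi_l\cdots\Pi_j-\Delta_l\cdots\Delta_j\|\le2^{1-j}.$$
By (11),
$$\lim_{j\to\infty}\lim_{l\to\infty}\Delta_l\cdots\Delta_j=\operatorname{diag}(I_{D(L)},0).$$
Hence, as $j\to\infty$, the number $s_{i,j}\triangleq\lim_{l\to\infty}\sigma_i(\Pi_l\cdots\Pi_j)$ tends to one if $i\le D(L)$ and to zero otherwise. Since $\|\Pi_j\|\le1$, $s_{i,j}$ is nondecreasing in $j$. Thus $s_{i,j}=0$ for all $j$ when $i>D(L)$. Therefore $\operatorname{rank}G_{\min U_j}=D(L)$ for all large $j$, and $d=D$. □

*Corollary 1:* If $n=2$, then every gain is stabilizing when $\sum_k\omega_k=\infty$, and none is otherwise. If $n\ge3$, then a subset of $\mathbf P^n$ is the set of stabilizing gains of some sequence of costs if and only if it is a $G_\delta$ cone.

*Proof.* The first statement is Proposition 3. In the second, necessity follows from Proposition 2. For sufficiency, apply Theorem 1 to the indicator function of the complement. □

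Condition (10) ensures that RLS converges in all coordinates. It also meets the regressor condition of [1, Theorem 2], except that the partition need not be uniformly bounded.

## IV. Interval Partitions

The argument of [1] proceeds by showing that $\limsup_jq_j<1$, where
$$q_j\triangleq\|\Phi(\min U_{j+1},\min U_j)\|.$$
For $n\ge3$, the next result shows that this property for one gain forces GAS for all gains exactly when $\sum_j1/|U_j|=\infty$.

***Theorem 2:*** Let $(U_j)$ be a bounded interval partition.

*i)* Assume **A1** and **A2**. If $\sum_j(1-q_j)^2/|U_j|=\infty$ for one gain $\Gamma$, then every gain is stabilizing.

*ii)* Assume that $n\ge3$ and $\sum_j1/|U_j|<\infty$, and let $\Gamma$ and $\Gamma'$ be nonproportional gains. Then there exist scalar least squares costs satisfying **A1** such that $\limsup_jq_j<1$ for $\Gamma$ with normalized step sizes, but $\Gamma'$ is not stabilizing.

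*Proof.* To prove *i)*, suppose that some gain $\Gamma'$, with step sizes $\mu_k'$, has an error trajectory $\tilde x_k=x_k'-x^*$ that does not converge to zero. Define
$$\varepsilon_k\triangleq(\tilde x_k^{\rm T}A_k\tilde x_k/\|A_k\|)^{1/2},\qquad\xi_k\triangleq L^{-\rm T}\tilde x_k,$$
where $\Gamma=L^{\rm T}L$. The error is nonincreasing in the norm associated with $\Gamma'$, so $\|\xi_k\|\ge c$ for some $c>0$. By **A2**, $\mu_k\|A_k\|$ and $\mu_k'\|A_k\|$ are bounded above and away from zero. Hence (3) gives $\sum_k\varepsilon_k^2<\infty$.

Since $\|A_k\tilde x_k\|\le\|A_k\|\varepsilon_k$, both $\xi_{k+1}-\xi_k$ and $\xi_{k+1}-(I-B_k)\xi_k$ have norm at most $C\varepsilon_k$ for some constant $C$. Let $j$ be large, $k=\min U_j$, and $k'=\min U_{j+1}$. Summing these bounds gives
$$c(1-q_j)\le\|\xi_k-\xi_{k'}\|+\|\xi_{k'}-\Phi(k',k)\xi_k\|\le2C\sum_{i\in U_j}\varepsilon_i.$$
By the Cauchy–Schwarz inequality, $\sum_j(1-q_j)^2/|U_j|<\infty$, a contradiction.

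To prove *ii)*, choose coordinates in which $\Gamma'=I$. Since $\Gamma$ is not a multiple of $I$, a further orthogonal change gives $(\Gamma^{-1})_{12}\ne0$. Let $N_j\triangleq\lfloor|U_j|/3\rfloor$. For large $j$, use the following regressors on $U_j$, in order:

1. the vectors $e_l$, $l\ne2$;
2. the polygonal path $e_3,e_2,-e_3$, with $N_j$ equal steps on each segment;
3. the vectors $e_l$, $l\ne2$, with the last one repeated to fill $U_j$.

Use $e_1$ on the finitely many remaining intervals. By Lemma 1, for each fixed gain, the product over $U_j$ is $\Psi+O(1/N_j)$, where
$$\Psi\triangleq\Pi(P_{e_3}-2\alpha\alpha^{\rm T})\Pi,\qquad\Pi\triangleq\prod_{l\ne2}P_{e_l},$$
and $\alpha$ is the unit vector along $P_{e_3}Le_2$.

For the gain $I$, $\Psi=-e_2e_2^{\rm T}$. All of its powers have norm one, and the errors $O(1/N_j)$ are summable. The products that begin at a sufficiently late interval therefore have norm at least $1/2$, and so $d(I)\ge1$.

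For the gain $\Gamma$, suppose that $\|\Psi z\|=\|z\|=1$. The product $\Pi$ preserves the norm only on the line $\ell$ spanned by $L^{-\rm T}e_2$, which each of its factors fixes. Hence both $z$ and $z-2\alpha\alpha^{\rm T}z$ belong to $\ell$. Since $z^{\rm T}P_{e_3}Le_2=z^{\rm T}Le_2\ne0$, it follows that $\alpha\in\ell$. But $\alpha\in\operatorname{span}\{Le_2,Le_3\}$, and so $\Gamma^{-1}e_2\in\operatorname{span}\{e_2,e_3\}$. This contradicts $(\Gamma^{-1})_{12}\ne0$. Thus $q_j\to\|\Psi\|<1$. □

## V. Examples

**Example 1.** Let $n=3$ and $|U_j|=(j+1)^2$, and use the regressors in the proof of Theorem 2, *ii)*. That proof shows that $\Gamma$ is stabilizing if $(\Gamma^{-1})_{12}\ne0$. If $(\Gamma^{-1})_{12}=0$, then $\alpha$ spans $\ell$ and $\Psi\alpha=-\alpha$, so summability of the errors shows that $\Gamma$ is not stabilizing.

Now rotate all of the regressors through $\pi/4$ about $e_3$. A diagonal gain is then stabilizing if and only if $\Gamma_{11}\ne\Gamma_{22}$. Ordinary gradient descent fails on these data, and every change in the unit of the first parameter restores GAS. ◇

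**Example 2.** Let $n=3$. The rays through $\operatorname{diag}(t^2,1,1)$, where $t>0$ is rational, form an $F_\sigma$ cone. Hence there are data for which gradient descent is GAS after rescaling the first parameter by $t$ if and only if $t$ is irrational. The opposite pattern is impossible, since the positive rationals are not a $G_\delta$ set. Similarly, there are data for which exactly one prescribed gain, up to scale, is stabilizing. There are also data for which the gains that fail are exactly those in a prescribed countable list, up to scale. ◇

**Example 3.** Let $(\phi_k)$ be given by Theorem 1. Consider the continuous-time estimator of [4] with a gain, $\dot{\tilde x}=-\Gamma\phi(t)\phi(t)^{\rm T}\tilde x$, and set $\phi(t)=\phi_k$ on $[k,k+1)$. Sampling gives (2) with $\|B_k\|=1-e^{-\phi_k^{\rm T}\Gamma\phi_k}$, which satisfies **A2**.

For the algorithm of [5], [6], repeat each $\phi_k$ for $2^k$ steps. In the coordinates $L^{-\rm T}x$, its step size is $1/R$, where $R$ is one plus the sum of $\|L\phi\|^2$ up to the current step. The product over the $k$th run telescopes to one step of (2) with
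$$\|B_k\|=1-\frac{R_{\rm before}}{R_{\rm after}}\in\left[\frac{\lambda_n(\Gamma)}{1+2\lambda_1(\Gamma)},\,1\right],$$
which again satisfies **A2**.

Both algorithms are nonexpansive between the sampling times. Hence, for $n\ge3$, every $G_\delta$ cone also occurs as the set of stabilizing gains for each of them. ◇

## VI. Conclusion

The number of directions that sequential gradient descent fails to identify was classified as a function of the parameter coordinates. The value $n-1$ does not depend on the coordinates. Smaller values are constrained only by scale invariance and the $F_\sigma$ property. Consequently, for three or more parameters, every necessary and sufficient condition for GAS must involve the inner product used by the algorithm.

The construction in Theorem 1 gives no upper bound on the interval lengths, and the data were assumed to be noise free. Quantitative versions, and the corresponding classification for regressors generated by a fixed dynamical system, remain open.
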